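# Few labels versus all labels: When the max-margin classifier stalls at the magic angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling points near the true decision boundary can tilt a high-dimensional max-margin classifier away from the ground truth. A large uniform sample contains such points too, so we ask how much tilt remains when every label is bought. We answer this question for noiseless data whose non-signal features are Gaussian with arbitrary covariance: the squared tangent of the angle is twice the local decay exponent of the effective dimension. For isotropic features and a strong signal, the angle is $\arctan\sqrt2\approx54.7^\circ$ over a polynomially long range of sample sizes. In this range oracle uncertainty sampling does not get below that angle at any budget, while a much smaller uniform sample can. For fixed Gaussian distributions in infinite dimensions, the same angle is the sharp worst case. We characterize exactly when the max-margin direction is consistent, and find that it is inconsistent for every power-law spectrum.

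**Keywords:** max-margin classifier, uncertainty sampling, effective dimension, consistency

## 1. Introduction

Pool-based active learning usually takes the classifier trained on the fully labeled pool as its target. A querying strategy counts as successful if it approaches this classifier with few labels.

Țifrea, Clarysse and Yang (2022) show that uncertainty sampling can lose to uniform sampling in high dimensions, even when an oracle identifies the points closest to the true boundary. Such points carry little signal, so the max-margin classifier fits them with the non-signal coordinates and tilts away from the ground truth. For uniform sampling, their bound on the tilt decreases with the budget. Their analysis assumes that every labeled point is a support point.

This assumption excludes a natural possibility. The max-margin classifier ignores everything except its support points, and in a large sample these lie near the boundary. In effect, it performs uncertainty sampling on its own training set. *How tilted is it, then, when the whole pool is labeled?*

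We give an exact asymptotic answer. In the model of Țifrea et al. with a strong signal, the answer is a universal constant: the angle to the ground truth converges to $\arctan\sqrt2$, known in spectroscopy as the magic angle. For other covariances, the angle is an explicit function of the spectrum. The target of active learning can therefore itself suffer from the failure that was attributed to the querying strategy.

## 2. Theoretical analysis of the tilt on a large pool

**Data distribution.** The label $y$ is uniform on $\{\pm1\}$ and the covariates are $x=[y\sigma Z,\tilde x]$, where $y,Z,\tilde x$ are independent. The variable $Z>0$ has a fixed bounded density $f$ with $f(0):=\lim_{u\downarrow0}f(u)>0$. The non-signal component is $\tilde x\sim\mathcal N(0,\Sigma)$, where $\Sigma\neq0$ is a trace-class covariance in finite or countably infinite dimension. The ground truth $\theta^\star=e_1$ has zero error. We write signed samples as $y_ix_i=[z_i,\xi_i]$.

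The truncated Gaussian mixture of Țifrea et al. has $\Sigma=I_d$ and $f(u)\propto e^{-(u-\rho)^2/2}$, with $\rho=\mu/\sigma\ge0$.

**Classifier and tilt.** For a labeled set $\mathcal D$, let $\hat\theta(\mathcal D)$ be the unit vector that maximizes $\min_{i\in\mathcal D}y_i\langle\theta,x_i\rangle$, and let $\gamma(\mathcal D)$ be the maximum. The *tilt* $\alpha(\mathcal D)$ is the tangent of the angle between $\hat\theta(\mathcal D)$ and $\theta^\star$. It is the parameter $\alpha$ of Țifrea et al.

**Collecting the labeled set.** The pool $\mathcal D_u$ consists of $n$ i.i.d. points, of which we label a subset $\mathcal D_\ell$ of size $n_\ell$. Uniform sampling takes the first $n_\ell$ points. Oracle uncertainty sampling takes the first $n_{\rm seed}$ points and then the others in increasing order of $z_i$.

The parameters $\sigma$ and $\Sigma$ may depend on $n$. Random limits are in probability, $a\ll b$ means $a/b\to0$, and "with high probability" means with probability tending to one.

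**Main result.** Let $\lambda_j$ be the eigenvalues of $\Sigma$, and define

$$\nu=\frac{nf(0)}{\sigma},\qquad D(\kappa)=\sum_j\frac{\lambda_j}{\lambda_j+\kappa},\qquad p(\kappa)=-\frac{\kappa D'(\kappa)}{D(\kappa)}\in(0,1).$$

Here $\nu$ is the number of pool points per unit distance near the true boundary, $D$ is the effective dimension, and $p$ is its local decay exponent. The formal statement of the next theorem is in Appendix B.

**Theorem 1 (informal).** *Let $\kappa$ be the scale at which $\nu\sqrt\kappa$ matches $k=D(\kappa)$, up to an explicit bounded factor. Suppose $1\ll k\ll q\le n$. Then every labeled set containing the $q$ points closest to the true boundary, including the whole pool, satisfies*

$$\alpha^2=2\,p(\kappa)+o_P(1).$$

Once these $q$ points are labeled, no choice of further labels from the pool changes the tilt.

To see where the factor 2 comes from, take $\Sigma=I_d$ and scale the classifier $w$ to have margins at least one. The signal weight $w_1$ leaves a deficit $(1-w_1z_i)_+$ at point $i$. Nearly orthogonal vectors $\xi_i$ repair the deficits independently, so

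$$\|w\|^2\approx w_1^2+\frac1d\sum_i(1-w_1z_i)_+^2\approx w_1^2+\frac{\nu}{3d\,w_1}.$$

At the minimizing $w_1$, the second term is twice the first, whatever $\nu$ and $d$ are. Additional data enlarge both parts of $w$ in the same proportion. Theorem 1 also covers spectra for which near-orthogonality fails.

## 3. Consequences

The results of this section are proved in Appendix C.

### 3.1 A plateau in the learning curve

**Corollary 2.** *Let $\Sigma=I_d$ and $\max(d/\sigma^2,\sigma/\sqrt d)\ll n\ll\sigma d$. Then*

$$\alpha(\mathcal D_u)\to\sqrt2,\qquad \mathrm{Err}(\hat\theta(\mathcal D_u))=(1+o_P(1))\frac{f(0)}{\sqrt\pi\,\sigma}.$$

*If instead $d,\sigma\to\infty$ and $n\gg\sigma d$, then $\alpha(\mathcal D_u)\to0$.*

For $\sigma=\sqrt d$, the test error is constant to first order throughout $1\ll n\ll d^{3/2}$. The data are informative in this range, since the average $\frac1n\sum_iy_ix_i$ has tilt $O_P(n^{-1/2})$.

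The corollary also shows that the support-point assumption of Țifrea et al. cannot be dropped. Without it, their bound $\alpha=O(\sqrt{d/n_\ell}/\mu)$ for uniform sampling fails even when $n_\ell<d$.

### 3.2 Uniform versus oracle uncertainty sampling

**Theorem 3.** *Consider the truncated Gaussian mixture with $\rho$ fixed, $1\ll\sigma\ll\sqrt d$ and $n_{\rm seed}\ll d/\sigma^2\ll n\ll\sigma d$. Put $k=(6d\nu^2)^{1/3}$ and fix $\beta>0$.*

1. ***Uniform sampling** with $n_\ell\sim\beta d/\sigma^2$ has*
$$\alpha^2\to\beta\,\mathbb E(r-Z)_+^2,\qquad\text{where }\ \beta\,\mathbb E[Z(r-Z)_+]=1.$$
*If $\rho>0$, this limit is below $2$ for all large $\beta$. If $\rho^2>8$, it is at most $8/(\rho^2-8)$ for some $\beta$.*

2. ***Oracle uncertainty sampling** with $n_\ell\sim\beta k$ has*
$$\alpha^2\to\tfrac23\left(\beta^{-3}+1+\beta^3\right)\ \text{ if }\beta\le1,\qquad\alpha^2\to2\ \text{ if }\beta\ge1.$$
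*The minimum of $\alpha^2$ over all budgets up to $n$ also converges to $2$.*

The proof shows that the oracle asymptotically recovers the full-pool classifier with $k\ll n$ labels. In the usual sense, it succeeds. Yet for every $\rho>0$, a still smaller uniform sample is strictly better. For $\rho^2>8$, the ratio of the test errors is asymptotically at least $\frac12\sqrt{\rho^2-8}$. Correct i.i.d. labels can thus increase the test error by an arbitrarily large constant factor.

### 3.3 A tilt that never disappears

In finite dimensions the plateau eventually ends. In infinite dimensions it can last forever.

**Theorem 4.** *Fix an injective trace-class covariance $C$ on an infinite-dimensional separable Hilbert space, and any unit vector $\theta^\star$. Let $x\sim\mathcal N(0,C)$ and $y=\operatorname{sgn}\langle\theta^\star,x\rangle$. Let $\hat\theta_n$ be the max-margin direction of $n$ i.i.d. samples, with tilt $\alpha_n$. Define $p(\kappa)$ and $N(\kappa)=\#\{j:\lambda_j\ge\kappa\}$ from the eigenvalues of $C$.*

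1. *Always $\alpha_n^2\le2+o_P(1)$.*
2. *We have $\alpha_n^2\to2p$ if and only if $p(\kappa)\to p$ as $\kappa\to0$. In particular, $\lambda_j\sim cj^{-a}$ with $a>1$ gives*
$$\langle\hat\theta_n,\theta^\star\rangle^2\to\frac{a}{a+2},$$
*and $\lambda_j\sim c/(j\log^2j)$ attains the bound in part 1.*
3. *We have $\|\hat\theta_n-\theta^\star\|\to0$ if and only if $N(\kappa/2)/N(\kappa)\to1$ as $\kappa\to0$.*

None of these conclusions depends on $\theta^\star$. The test error still tends to zero, because the spurious weight moves into directions of ever smaller variance. For a power-law spectrum, however, that weight keeps a share $2/(a+2)$ of the squared norm.

### 3.4 Beyond Gaussian non-signal features

For a power-law spectrum, our proof also gives a margin of order $n^{-a/(a+2)}$. The exponent equals the limiting squared cosine. An exact identity explains the coincidence.

**Proposition 5.** *Let the signal be truncated Gaussian, and let $\tilde x$ have any distribution with $\mathbb E\|\tilde x\|<\infty$. Let $\gamma_n$ and $\phi_n$ be the margin and the angle to $\theta^\star$ for the first $n$ samples. For $n\ge2$,*

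$$\mathbb E\cos^2\phi_n=n\,\mathbb E\left[\left(1+\frac{z_n(\mu-z_n)}{\sigma^2}\right)\log\frac{\gamma_{n-1}}{\gamma_n}\right].$$

*In particular, if $\mu=0$, then $\sum_{j=2}^nj^{-1}\,\mathbb E\cos^2\phi_j\le\mathbb E\log(\gamma_1/\gamma_n)$.*

For $\mu=0$, consistency therefore requires $\mathbb E\log(\gamma_1/\gamma_n)\ge(1-o(1))\log n$, whatever the non-signal distribution is.

## 4. Conclusions

The tilt caused by near-boundary points can survive the labeling of the entire pool, and its size is set by the spectrum of the non-signal features. Apart from Proposition 5, our results are asymptotic, and the isotropic plateau requires $\sigma\to\infty$. We do not determine how quickly empirical uncertainty sampling finds the points to which Theorem 1 applies. It also remains open whether the magic angle is the worst case for general non-Gaussian features.

## Appendix A. Related work

**Selecting near-boundary points.** The model, the tilt and the oracle strategy come from Țifrea et al. (2022, 2023). Sorscher et al. (2022), Kolossov et al. (2024) and Cui and Lu (2026) study data selection when sample size and dimension are proportional.

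**Analyses of max-margin classifiers.** Montanari et al. (2019) give exact asymptotics in the proportional regime. Muthukumar et al. (2021) and Hsu et al. (2021) treat the regime in which every point is a support point. Nakayama (2026) studies spiked covariances at low sample sizes. Theorem 1 concerns a vanishing fraction of influential points, and requires neither proportional growth nor a bounded spectrum.

Two works are closest to ours. Cui et al. (2022) predict the test error rate $n^{-a/(a+2)}$ by extrapolating proportional asymptotics to power-law spectra. Their cosine is measured in the covariance metric and tends to one. Stojanovic et al. (2022), following Chinot et al. (2022), show that the max-$\ell_1$-margin classifier overfits near-boundary points of noiseless isotropic data, with error of order $n^{-1/3}$ up to logarithms. To our knowledge, the limiting Euclidean angle, its sharp upper bound and the consistency criterion are new. Unlike sample-wise double descent (Nakkiran, 2019), the deterioration in Theorem 3 involves no interpolation threshold.

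**Techniques.** We use Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2015), first to bound the margin and then to locate all nearly optimal classifiers. This two-step scheme follows Koehler et al. (2021) and Stojanovic et al. (2022). Lemma B.3 is a version of the squared-hinge description of the max-margin classifier due to Shamir (2022).

## Appendix B. Formal version of Theorem 1

### B.1 Preliminaries

**Geometry.** The vector $\gamma\hat\theta$ is the minimum-norm point $\sum_i\pi_i[z_i,\xi_i]$ of the convex hull of the signed samples. Hence $\hat\theta_1>0$, and every $\theta$ satisfies

$$\min_iy_i\langle\theta,x_i\rangle\le\gamma\,\langle\theta,\hat\theta\rangle.\tag{1}$$

**Test error.** Let $h\sim\mathcal N(0,1)$. For $\Sigma=I_d$, the error at tilt $\alpha$ is $\mathbb P(\sigma Z<\alpha h)$, which increases with $\alpha$. By dominated convergence,

$$\mathrm{Err}\sim\frac{f(0)\,\alpha}{\sqrt{2\pi}\,\sigma}\qquad\text{as }\alpha/\sigma\to0.\tag{2}$$

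**Constants.** Let $\psi_j(m,t)=\mathbb E(m+th)_+^j$. For $p\in[0,1]$, put $t_p=\sqrt{2(1-p)}$ and let $m_p>0$ solve

$$m\,\psi_2(m,t_p)/\psi_1(m,t_p)=2+4p.$$

The function $\psi_2(\cdot,t)$ is log-concave, being a Gaussian smoothing of a log-concave function, and $\partial_m\psi_2=2\psi_1$. The left side therefore increases strictly from $0$ to $\infty$. So $m_p$ exists, is unique and is continuous in $p$.

Set $\chi(p)=\psi_1(m_p,t_p)$. This function is continuous and positive on $[0,1]$, and $m_1=\chi(1)=\sqrt6$. Gaussian integration by parts gives $\psi_3=m\psi_2+2t^2\psi_1$. At $(m_p,t_p)$ we thus have

$$\psi_1=\chi(p),\qquad\psi_2=2(1+2p)\chi(p)/m_p,\qquad\psi_3=6\chi(p).\tag{3}$$

### B.2 Formal statement

**Theorem 6.** *Along any sequence $n\to\infty$, let $\kappa>0$ satisfy*

$$k:=D(\kappa)\sim\nu\sqrt\kappa\,\chi(p(\kappa)).\tag{4}$$

*Suppose $1\ll k\ll q\le n$. Then, uniformly over all $\mathcal D_\ell\subseteq\mathcal D_u$ containing the $q$ points with smallest $z_i$,*

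$$\alpha(\mathcal D_\ell)^2=2p(\kappa)+o_P(1),\qquad\frac{\gamma(\mathcal D_\ell)}{\sqrt\kappa}=\frac{m_{p(\kappa)}}{\sqrt{1+2p(\kappa)}}+o_P(1).$$

Relation (4) can always be solved with equality, because $D(\kappa)/(\sqrt\kappa\,\chi(p(\kappa)))$ is continuous and runs from $\infty$ to $0$.

### B.3 Lemma statements

Let $g$ and $h=(h_1,\dots,h_n)$ be standard Gaussian vectors, independent of each other and of the data. The lemmas are proved in Appendix D.

**Lemma B.1 (Gaussian comparison).** *Let $\Sigma$ be an invertible matrix and $J$ an index set determined by $z$. Fix $\gamma\in\mathbb R$, a compact set $V$ and a continuous function $c:V\to\mathbb R$. Call $v\in V$* feasible *if $c(v)z_i+\langle v,\xi_i\rangle\ge\gamma$ for all $i\in J$. Call it* admissible *if, with $s=\|\Sigma^{1/2}v\|$,*

$$\sum_{i\in J}u_i\big(\gamma-c(v)z_i+sh_i\big)\le\|u\|\,\langle g,\Sigma^{1/2}v\rangle\quad\text{for all }u\in[0,\infty)^J.\tag{5}$$

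*Then $\mathbb P(\text{some }v\text{ is feasible})\le2\,\mathbb P(\text{some }v\text{ is admissible})$. If $V$ is convex and $c$ is constant, then also $\mathbb P(\text{no }v\text{ is feasible})\le2\,\mathbb P(\text{no }v\text{ is admissible})$.*

**Lemma B.2 (Sums near the boundary).** *Let $\nu,\sigma\to\infty$ and $J=\{i:z_i\le R\}$, where $R\to\infty$ or $R=\infty$. Fix $m,t\in\mathbb R$ and put $u_i=(m-z_i+th_i)_+$. With $\psi_j=\psi_j(m,t)$,*

$$\frac1\nu\sum_{i\in J}\big(u_i,\ u_iz_i,\ u_i^2,\ u_ih_i\big)\to\big(\psi_2/2,\ \psi_3/6,\ \psi_3/3,\ t\psi_1\big).$$

**Lemma B.3 (Nearly orthogonal features).** *Suppose the Gram matrix of $(\xi_i)_{i\in\mathcal D}$ has all eigenvalues in $[(1-\delta)d,(1+\delta)d]$, with $\delta\le1/2$. For any $L>0$, let $\bar\tau$ minimize*

$$Q(\tau)=\tau^2+\frac{L^2}d\sum_{i\in\mathcal D}(1-\tau z_i/L)_+^2.$$

*Then $L^2/\gamma^2=(1+O(\delta))Q(\bar\tau)$ and $\hat\theta_1=\bar\tau/\sqrt{Q(\bar\tau)}+O(\sqrt\delta)$.*

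### B.4 Proof of Theorem 6

**Reductions.** Dividing all covariates by $\sqrt\kappa$, we may assume $\kappa=1$.

We may also assume that $\Sigma$ is an invertible matrix. Indeed, fix $n$ and project the $\xi_i$ onto an increasing number of eigenvectors with nonzero eigenvalue. The samples converge almost surely, and so do the minimum-norm points of the convex hulls of their finitely many subsets. The values $D(1)$ and $p(1)$ converge too. Keeping enough eigenvectors for each $n$ makes all these changes negligible.

By passing to subsequences, we may finally assume $p(1)\to p\in[0,1]$. Then $k\sim\nu\chi(p)$, so $\nu\to\infty$ and $\sigma=nf(0)/\nu\to\infty$. Put

$$\phi_*=\arctan\sqrt{2p},\qquad\gamma_*=m_p/\sqrt{1+2p}.$$

**The non-signal term.** Define

$$A=\|\Sigma(\Sigma+I)^{-1}g\|,\qquad B=\|\Sigma^{1/2}(\Sigma+I)^{-1}g\|.$$

The means of $A^2$ and $B^2$ are $(1-p(1))k$ and $p(1)k$, and their variances are at most $2k$. Hence $A^2/k\to1-p$ and $B^2/k\to p$. Writing $g=\Sigma(\Sigma+I)^{-1}g+(\Sigma+I)^{-1}g$ gives, for every $v$,

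$$\langle g,\Sigma^{1/2}v\rangle\le As+B\|v\|.\tag{6}$$

**Lower bound on the margin.** Fix $\delta\in(0,m_p)$. In Lemma B.1, let $J$ be the whole pool, $c=1$, $\gamma=m_p-\delta$ and $V=\{\|v\|\le\sqrt{2p}+\delta\}$. The vector $v=\sqrt{2/k}\,\Sigma^{1/2}(\Sigma+I)^{-1}g$ satisfies

$$\|v\|\to\sqrt{2p},\qquad s\to t_p,\qquad\frac{\langle g,\Sigma^{1/2}v\rangle}{\sqrt k}=\frac{\sqrt2\,(A^2+B^2)}k\to\sqrt2.$$

By (3), we can choose $\eta>0$ with $\psi_3(m_p-\delta,t_p\pm\eta)<6\chi(p)$. By Lemma B.2, the function

$$t\mapsto\frac1k\sum_i(\gamma-z_i+th_i)_+^2$$

has limits strictly below $2$ at $t=t_p\pm\eta$. It is convex, so with high probability its value at $s$ is below a constant smaller than $2$. By Cauchy–Schwarz, $v$ is then admissible.

Lemma B.1 now gives a feasible point of $V$ with high probability. Normalizing the corresponding classifier and letting $\delta\to0$ yields

$$\gamma(\mathcal D_\ell)\ge\gamma(\mathcal D_u)\ge\gamma_*-o_P(1).\tag{7}$$

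**Upper bound at each angle.** Now take $J=\{i:z_i\le\sqrt{q/k}\}$. Since $\mathbb E|J|=O(\sqrt{qk})=o(q)$, with high probability $J$ is contained in every $\mathcal D_\ell$ under consideration.

For $\|v\|\le1$, write $\|v\|=\sin\phi$ with $\phi\in[0,\pi/2]$, and set $c(v)=\cos\phi$. Fix $\gamma\ge0$. By (5) and (6), every admissible $v$ satisfies, for all $u\ge0$,

$$\gamma\sum_{J}u_i+s\big(\langle u,h\rangle-\|u\|A\big)\le\langle u,z\rangle\cos\phi+\|u\|B\sin\phi.\tag{8}$$

We use two choices of $u$. First take $u_i=(th_i-z_i)_+$ with $t>0$. By Lemma B.2, the limit of $\langle u,h\rangle/k$ is a positive multiple of $t^2$, whereas the limit of $\|u\|A/k$ is $O(t^{3/2})$. For a large fixed $t$, the coefficient of $s$ in (8) therefore exceeds $k$ with high probability. The right side is $O_P(k)$. Thus $s=O_P(1)$, uniformly over admissible $v$.

Next take $u_i=(m_p-z_i+t_ph_i)_+$. By Lemma B.2 and (3),

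$$\frac1k\sum_J\big(u_i,\ u_iz_i,\ u_i^2,\ u_ih_i\big)\to\Big(\frac{1+2p}{m_p},\ 1,\ 2,\ t_p\Big).$$

After dividing (8) by $k$, the coefficient of $s$ tends to $t_p-\sqrt{2(1-p)}=0$. Uniformly over admissible $v$, we obtain

$$\gamma\le\frac{m_p}{1+2p}\big(\cos\phi+\sqrt{2p}\,\sin\phi\big)+o_P(1)=\gamma_*\cos(\phi-\phi_*)+o_P(1).\tag{9}$$

**Conclusion.** Fix a small $\varepsilon>0$ and apply Lemma B.1 twice:

- with $V=\{v:\|v\|\le1,\ |\phi-\phi_*|\ge\varepsilon\}$ and $\gamma=\gamma_*(1+\cos\varepsilon)/2$;
- with $V$ the unit ball and $\gamma=\gamma_*+\varepsilon$.

In both cases, (9) shows that with high probability no vector is admissible. Hence with high probability none is feasible. Together with (7), this puts the angle of $\hat\theta(\mathcal D_\ell)$ within $\varepsilon$ of $\phi_*$ and its margin within $\varepsilon$ of $\gamma_*$. The events used do not depend on $\mathcal D_\ell$. ∎

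## Appendix C. Proofs of the consequences

### C.1 Proof of Corollary 2

Here $D(\kappa)=d/(1+\kappa)$ and $p(\kappa)=\kappa/(1+\kappa)$. Take $\kappa=(d/(\sqrt6\,\nu))^{2/3}$, which diverges because $n\ll\sigma d$. Then $p(\kappa)\to1$, and (4) holds with $k\sim(6d\nu^2)^{1/3}$. The two lower bounds on $n$ give $k\ll n$ and $k\gg1$. Theorem 6 with $q=n$ yields

$$\alpha(\mathcal D_u)\to\sqrt2,\qquad\gamma(\mathcal D_u)^2=(1+o_P(1))\,2d/k.\tag{10}$$

The assumed range forces $\sigma\to\infty$, so (2) gives the error.

For the last claim, take $\kappa=(d/(\nu\chi(0)))^2\to0$. Then (4) holds with $k\sim d\ll n$ and $p(\kappa)\to0$. ∎

### C.2 Proof of Theorem 3

Both strategies select points independently of the $\xi_i$. A $d\times N$ standard Gaussian matrix with $N\le d$ has all singular values within $\sqrt N+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). So Lemma B.3 applies with $\delta\to0$ to any such labeled set of size $o(d)$, and simultaneously to all its subsets. Both $d/\sigma^2$ and $k$ diverge and are $o(d)$.

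**Uniform sampling.** Take $L=\sigma$. By the law of large numbers,

$$Q(\tau)\to\tau^2+\beta\,\mathbb E(1-\tau Z)_+^2.$$

These functions are strongly convex, so their minimizers and minima converge. Write the limiting minimizer as $1/r$. Stationarity gives $\beta\,\mathbb E[Z(r-Z)_+]=1$, and Lemma B.3 gives

$$\alpha^2\to\beta\,\mathbb E(r-Z)_+^2=\frac{\mathbb E(r-Z)_+^2}{\mathbb E[Z(r-Z)_+]}.$$

As $\beta$ increases from $0$ to $\infty$, $r$ decreases from $\infty$ to $0$. Integration by parts shows that

$$2\,\mathbb E[Z(r-Z)_+]=\mathbb E\big[(1+Z(\rho-Z))(r-Z)_+^2\big].$$

The limit is therefore below $2$ whenever $r\le\rho$.

Now choose $\beta$ so that $r=\rho/2$, and put $U=(r-Z)_+$. The ratio $\mathbb EU^2/\mathbb EU$ is the mean of the density proportional to

$$ue^{-\rho u/2}\cdot e^{-u^2/2}\mathbf 1\{u<r\},\qquad u>0.$$

This is a Gamma density with mean $4/\rho$ multiplied by a nonincreasing function, so its mean is at most $4/\rho$. For $\rho^2>8$, the limit of $\alpha^2$ is thus

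$$\frac{\mathbb EU^2}{r\,\mathbb EU-\mathbb EU^2}\le\frac{4/\rho}{\rho/2-4/\rho}=\frac8{\rho^2-8}.$$

**Oracle sampling with budget at most $k$.** Take $L=k/\nu$, so that $kL^2=6d$ and $L/\sigma\to0$. The number of pool points with $z_i\le uL$ is binomial with mean $(1+o(1))uk$. Also $n_{\rm seed}\ll d/\sigma^2\ll k$. For $\tau\ge0$, the seed contributes at most $6n_{\rm seed}/k\to0$ to $Q$, and hence

$$Q(\tau)\to\tau^2+6\int_0^\beta(1-\tau u)_+^2\,du.$$

The sum in $Q$ is monotone in both $\tau$ and the budget. The convergence is therefore uniform over $\beta\in[0,1]$ and $\tau\in[0,3]$. This interval contains the minimizers, since $Q'(0)<0$ and $\bar\tau^2\le Q(0)\le6+o(1)$.

For $0<\beta\le1$, the limiting minimizer and minimum are

$$\frac{3\beta^2}{1+2\beta^3}\qquad\text{and}\qquad\frac{3\beta(2+\beta^3)}{1+2\beta^3}.$$

Lemma B.3 gives $\alpha^2\to\frac23(\beta^{-3}+1+\beta^3)\ge2$, uniformly for $\beta\in[\varepsilon,1]$ with any fixed $\varepsilon>0$.

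For budgets below $k/20$, all queried points have $z_i\le L$ with high probability. Thus

$$\sum_{i\in\mathcal D_\ell}z_i^2\le O_P(n_{\rm seed}\sigma^2)+kL^2/20=(0.3+o_P(1))d.$$

Cauchy–Schwarz then shows that, with high probability, all these budgets have

$$\alpha^2=\frac{\|\sum_i\pi_i\xi_i\|^2}{(\sum_i\pi_iz_i)^2}\ge\frac{(1-\delta)d}{\sum_{i\in\mathcal D_\ell}z_i^2}\ge3.$$

**Oracle sampling with budget at least $k$.** Let $\mathcal D_k$ be the labeled set at budget $\lceil k\rceil$. The case $\beta=1$ gives $\gamma(\mathcal D_k)^2\sim L^2/3=2d/k$, which matches (10).

For any $\mathcal D_k\subseteq\mathcal D_\ell\subseteq\mathcal D_u$, the vector $\hat\theta(\mathcal D_\ell)$ has margin at least $\gamma(\mathcal D_u)$ on $\mathcal D_k$. By (1),

$$\langle\hat\theta(\mathcal D_\ell),\hat\theta(\mathcal D_k)\rangle\ge\gamma(\mathcal D_u)/\gamma(\mathcal D_k)\to1.$$

So $\alpha^2\to2$ uniformly over these budgets. ∎

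### C.3 Proof of Theorem 4

**Reduction to an independent signal.** Put $\sigma^2=\langle\theta^\star,C\theta^\star\rangle$ and $b=C\theta^\star/\sigma^2-\theta^\star$, which is orthogonal to $\theta^\star$. Gaussian conditioning gives $y_ix_i=[z_i,z_ib+\xi_i]$. Here $z_i=|\langle\theta^\star,x_i\rangle|$, and $\xi_i$ is an independent centered Gaussian with covariance

$$\Sigma=C-\sigma^{-2}(C\theta^\star)\otimes(C\theta^\star).$$

Because $C$ is injective, $\Sigma$ is injective on $(\theta^\star)^\perp$.

Call $[z_i,\xi_i]$ the straightened samples, and let $\bar\theta_n$ and $\bar\gamma_n$ be their max-margin direction and margin. A vector $\theta=[c,v]$ has the same inner products with the original signed samples as $T\theta=[c+\langle v,b\rangle,v]$ has with the straightened ones.

Almost surely, the straightened samples are dense in $[0,\infty)\times(\theta^\star)^\perp$. Suppose $[c_n,v_n]$ is bounded and has nonnegative margin on the first $n$ of them. Every weak limit point is then nonnegative on this entire half-space, so its second component vanishes. Hence $\langle v_n,b\rangle\to0$.

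Applying this to $T\hat\theta_n$ and $\bar\theta_n$ gives $T\hat\theta_n-\hat\theta_n\to0$ and $T^{-1}\bar\theta_n-\bar\theta_n\to0$. By optimality of $\hat\theta_n$ and by (1), the original margin $\gamma_n$ satisfies

$$\frac{\bar\gamma_n}{\|T^{-1}\bar\theta_n\|}\le\gamma_n\le\bar\gamma_n\langle T\hat\theta_n,\bar\theta_n\rangle.$$

Thus $\|\hat\theta_n-\bar\theta_n\|\to0$ and $\gamma_n/\bar\gamma_n\to1$ almost surely.

The eigenvalues of $\Sigma$ and $C$ interlace. Replacing one operator by the other therefore changes each of $D$ and $(1-p)D=\sum_j\lambda_j^2/(\lambda_j+\kappa)^2$ by at most one. Since $D(\kappa)\to\infty$ as $\kappa\to0$, we may use the eigenvalues of $C$ in Theorem 6.

**Parts 1 and 2.** Solutions $\kappa_n$ of (4) satisfy $\kappa_n\to0$, $k\to\infty$ and $k/n\asymp\sqrt{\kappa_n}\to0$. Hence

$$\alpha_n^2=2p(\kappa_n)+o_P(1).$$

This proves part 1 and the "if" direction of part 2. Conversely, any sequence $\kappa\to0$ satisfies (4) along some sequence $n\to\infty$, obtained by solving for $n$ and rounding. So $\alpha_n^2\to2p$ forces $p(\kappa)\to p$.

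For the examples we use two facts. First,

$$D(\kappa)=\int_0^\infty\frac{N(\kappa u)}{(1+u)^2}\,du.\tag{11}$$

Second, if $D(u\kappa)/D(\kappa)\to u^{-p}$ for all $u>0$, then $p(\kappa)\to p$. This holds because convex functions with a differentiable limit converge together with their derivatives.

If $\lambda_j\sim cj^{-a}$, dominated convergence in (11) gives $D(\kappa)\sim c'\kappa^{-1/a}$. Thus $p=1/a$, and the squared cosine tends to $1/(1+2p)=a/(a+2)$. Relation (4) also gives $\sqrt{\kappa_n}\asymp n^{-a/(a+2)}$, which is the order of the margin.

If $\lambda_j\sim c/(j\log^2j)$, write $N=N(\kappa)$, so that $\kappa\asymp1/(N\log^2N)$. Then

$$(1-p)D\le N+\kappa^{-2}\sum_{j>N}\lambda_j^2=O(N),\qquad D\ge\frac1{2\kappa}\sum_{j>N}\lambda_j\asymp N\log N.$$

Hence $p(\kappa)\to1$.

**Part 3.** By part 2, consistency is equivalent to $p(\kappa)\to0$. Since $pD=\sum_j\kappa\lambda_j/(\lambda_j+\kappa)^2$, we have

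$$\sum_{\lambda_j<\kappa}\frac{\lambda_j}{\lambda_j+\kappa}\le2pD.$$

It follows that $N(\kappa)\ge(1-2p)D$ and $N(\kappa/2)-N(\kappa)\le6pD$. So $p(\kappa)\to0$ implies $N(\kappa/2)/N(\kappa)\to1$.

Conversely, suppose that this ratio tends to one. By monotonicity, $N(u\kappa)/N(\kappa)\to1$ for every $u>0$. For small $\kappa$, iterating $N(\kappa/2)\le\sqrt2\,N(\kappa)$ bounds the latter ratio by $\max(1,\sqrt{2/u})$. Dominated convergence in (11) gives $D\sim N$. Therefore $D(u\kappa)/D(\kappa)\to1$, and $p(\kappa)\to0$. ∎

### C.4 Proof of Proposition 5

Fix the $\xi_i$. The margin $\gamma_n=\min_\pi\|\sum_i\pi_i[z_i,\xi_i]\|$, with $\pi$ ranging over the simplex, is Lipschitz in $z$. It is therefore differentiable almost everywhere.

At a point of differentiability, freezing a minimizer $\pi$ gives a smooth function that touches $\gamma_n$ from above. Their gradients agree, so $\partial_{z_i}\gamma_n=\pi_i\cos\phi_n$. Since $\sum_i\pi_iz_i=\gamma_n\cos\phi_n$,

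$$\sum_iz_i\,\partial_{z_i}\log\gamma_n=\cos^2\phi_n.$$

Put $\Delta=\log(\gamma_{n-1}/\gamma_n)$. Exchangeability gives $\mathbb E\cos^2\phi_n=-n\,\mathbb E[z_n\partial_{z_n}\Delta]$. Now integrate by parts in $z_n$. Its density $\varphi$ satisfies

$$(z\varphi)'=\big(1+z(\mu-z)/\sigma^2\big)\varphi.$$

The bound $0\le\Delta\le\log(\|x_1\|/\min_iz_i)$ gives integrability and makes the boundary terms vanish. This proves the identity.

For $\mu=0$, the weight multiplying $\Delta$ is at most one. Dividing by $n$ and summing gives the inequality. ∎

## Appendix D. Proofs of the lemmas

### D.1 Proof of Lemma B.1

We use the following form of the Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $W,U$ be compact, let $\Psi$ be continuous, and let $G,g,h$ have independent standard Gaussian entries. Define

$$\Phi_1=\min_{w\in W}\max_{u\in U}\ u^\top Gw+\Psi(w,u),$$

$$\Phi_2=\min_{w\in W}\max_{u\in U}\ \|w\|\,h^\top u-\|u\|\,g^\top w+\Psi(w,u).$$

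Then $\mathbb P(\Phi_1<\eta)\le2\mathbb P(\Phi_2\le\eta)$ for all $\eta$. If $W,U$ are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi_1>\eta)\le2\mathbb P(\Phi_2\ge\eta)$.

Condition on $z$, and realize $\xi_i=-\Sigma^{1/2}G_i$ using the rows $G_i$ of $G$. Take

$$W=\Sigma^{1/2}V,\qquad U=\{u\ge0:\|u\|\le1\},\qquad\Psi(w,u)=\sum_{i\in J}u_i\big(\gamma-c(\Sigma^{-1/2}w)z_i\big).$$

Both $\Phi_1$ and $\Phi_2$ are nonnegative, because $0\in U$. The first vanishes exactly when some $v$ is feasible, and the second exactly when some $v$ is admissible. Let $\eta\downarrow0$ and average over $z$. ∎

### D.2 Proof of Lemma B.2

Let $F(z_i,h_i)$ be any of the four summands. It is polynomially bounded and vanishes unless $z_i\le|m|+|th_i|$. The normalized sum has mean

$$\int_0^R\mathbb EF(z,h_1)\,\frac{f(z/\sigma)}{f(0)}\,dz\to\int_0^\infty\mathbb EF(z,h_1)\,dz,$$

by dominated convergence. The same calculation for $F^2$ bounds its variance by $O(1/\nu)$.

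With $M=(m+th_1)_+$, the four integrals in $z$ are $M^2/2$, $M^3/6$, $M^3/3$ and $h_1M^2/2$. Gaussian integration by parts gives $\mathbb E[h_1M^2]/2=t\psi_1$. ∎

### D.3 Proof of Lemma B.3

Let $\Xi$ have rows $\xi_i$. For every vector $a$,

$$\frac{\|a_+\|^2}{(1+\delta)d}\le\min\{\|v\|^2:\Xi v\ge a\}\le\frac{\|a_+\|^2}{(1-\delta)d}.$$

The lower bound uses $\|\Xi v\|\ge\|a_+\|$. The upper bound uses the minimum-norm solution of $\Xi v=a_+$.

The vector $w=\hat\theta/\gamma$ has minimum norm subject to all margins being at least one. Put $\tau=Lw_1$. Applying the two bounds with signal weights $\tau/L$ and $\bar\tau/L$ gives

$$\frac{Q(\tau)}{1+\delta}\le L^2\|w\|^2\le\frac{Q(\bar\tau)}{1-\delta}.$$

Strong convexity gives $Q(\tau)\ge Q(\bar\tau)+(\tau-\bar\tau)^2$. Hence $L^2\|w\|^2=(1+O(\delta))Q(\bar\tau)$ and $(\tau-\bar\tau)^2=O(\delta)Q(\bar\tau)$. The claims follow from $\|w\|=1/\gamma$ and $\hat\theta_1=\tau/(L\|w\|)$. ∎

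## References

G. Chinot, F. Kuchelmeister, M. Löffler and S. van de Geer. AdaBoost and robust one-bit compressed sensing. *Mathematical Statistics and Learning*, 2022.

H. Cui, B. Loureiro, F. Krzakala and L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655, 2022.

H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

G. Kolossov, A. Montanari and P. Tandon. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.

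A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers: Benign overfitting and high dimensional asymptotics in the overparametrized regime. arXiv:1911.01544, 2019.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*, 2021.

Y. Nakayama. Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173, 2026.

P. Nakkiran. More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242, 2019.

O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489, 2022.

B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*, 2022.

S. Stojanovic, K. Donhauser and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.

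C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

A. Țifrea, J. Clarysse and F. Yang. Uniform versus uncertainty sampling: When being active is less efficient than staying passive. 2022.

A. Țifrea, J. Clarysse and F. Yang. Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*, 2023. arXiv:2212.00772.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
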